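# Defeating Memory-Bounded Machines with a Trembling Hand

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Stearns [St] proposed measuring a strategy in a repeated game by the number of bits a computer needs to play it. He proved that one strategy with $Ab+B$ bits can make the best response to every $b$-bit strategy on all but a fraction $\epsilon$ of the plays. His procedure records about $b/\epsilon$ recent plays, so his constant $A$ has order $1/\epsilon$.

The procedure has a virtue which his theorem does not mention. Its analysis never uses the fact that the recorded moves are the ones it recommended. It therefore keeps working when the player's hand "trembles" and other moves are made instead.

We show that, for deterministic machines which must withstand worst-case trembles of any fixed positive frequency, the order $1/\epsilon$ cannot be improved. We also find the exact coefficient of $1/\epsilon$. It is the entropy of the trembles.

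**Definition 1.1.** As in [St], a **game** has finite move sets $M_I$ and $M_{II}$, a payoff function for player I, and a map $r:M_{II}\to M_I$ selecting a best response. We write $M_I=\{0,\dots,a-1\}$. We assume throughout that $r$ is not constant, and we fix moves $h_0,h_1$ of player II with $r(h_0)\ne r(h_1)$. ■

**Definition 1.2.** At play $i$, the machine of player I **proposes** a move $\hat m_i$ and the machine of player II makes a move $m'_i$. Some move $m_i$ is then actually made for player I. Player II is told $m_i$, and player I is told $(m_i,m'_i)$. Play $i$ is

- a **tremble** if $m_i\ne\hat m_i$,
- an **error** if $\hat m_i\ne r(m'_i)$,
- a **miss** if $m_i\ne r(m'_i)$.

An infinite sequence of plays arising in this way is a **$\delta$-result** if the upper limiting frequency of trembles is at most $\delta$. Player I **$(\delta,\epsilon)$-defeats** a strategy of player II if, in every $\delta$-result, the upper limiting frequency of misses is at most $\delta+\epsilon$. ■

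For a player whose hand never trembles, the condition on misses is that of Definition 6.1 of [St]. Trembles can cause misses with frequency $\delta$ even for a player who knows everything, so $\epsilon$ measures the avoidable loss.

All logarithms are to base 2. Let

$$H(x)=x\log(a-1)-x\log x-(1-x)\log(1-x)$$

for $0\le x\le 1-1/a$, and let $H(x)=\log a$ for larger $x$. This function is concave and nondecreasing. Our main result is that, for $0<\delta\le 1/2$ and $0<\epsilon\le1$, the best constant $A$ for $(\delta,\epsilon)$-defeat satisfies

$$\frac{H(\delta)}{\epsilon}-3-2\log a\;\le\;A\;\le\;\frac{H(\delta+\epsilon)}{\epsilon}+C,$$

where $C$ depends only on the game. For fixed $\delta$, the two sides differ by a bounded amount as $\epsilon\to0$. The lower bound uses one explicit opponent and no complexity assumption. It counts only the bits that player I carries from one play to the next.

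The result can be illustrated with matching pennies, where player I receives $1$ for a match and $-1$ for a miss. Fix $0<\delta\le1/2$ and give player I $k$ bits, where $k/b\to\infty$ and $\log k=o(b)$. Against the worst $b$-bit opponent, the average payoff he can guarantee is

$$1-2\delta-(2+o(1))\,H(\delta)\,\frac bk .$$

Stearns also mentions a stronger concept of defeat, which permits only finitely many wrong moves. We show that making only finitely many errors, under trembles of fixed positive frequency, takes $2^{b\pm O(\log b)}$ bits. Ben-Porath's exponential gap between the players [B-P] disappeared in [St] when bits were counted in place of states. For this stronger concept, trembles produce an exponential gap in bits.

We prove no lower bound for $\delta=0$, and counting the bits carried between plays cannot give a comparable one there. By a folklore theorem recorded by Makarov [Ma, Theorem 1], $n^2$ states suffice to make finitely many errors in matching pennies, without trembles, against a known $n$-state automaton with unknown initial state.

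Trembles go back to Selten [Se], and automata which read their own player's moves are used by Kalai and Stanford [KS]. The nearest lower bounds we know concern different obstacles. Chen, Tang and Wang [CTW] study the space needed to compute a best response to a given strategy. Sharan, Kakade, Liang and Valiant [SKLV] determine the window length needed to predict a hidden Markov source. Raz [Ra] bounds the memory needed to learn a fixed secret from a limited number of random examples. Here the opponent is deterministic, and player I may organize his memory as he likes and take as long as he likes to learn. Our algebraic tools come from [GR], [GUV] and [Dv], and are credited where they are used.

## 2 The Computer Model

We use the binary game-playing linear-bounded automata (LBAs) of [St]. Such a machine has a finite control and one head on a binary tape between endmarkers. Certain states output a move. The machine then receives its input and computes until it outputs again. The only change we make is that the input of player I is the pair $(m_i,m'_i)$.

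**Definition 2.1.** A **position** of an LBA consists of an output state, a tape and a head location. An **initialization** is a position from which no sequence of inputs makes the machine compute forever without an output. ■

A binary LBA has $2^{b+O(\log b)}$ positions with at most $b$ squares. The successor of a position under a given input can be found with $O(b)$ bits, and endless computations can be detected by counting steps [St, Lemma 2.5].

We describe LBAs by programs. A program with $n$ bits of data and a bounded number of pointers runs on a binary LBA with $n+O(\log n)$ squares. The pointers and the current address are kept in a self-delimiting block which travels with the head, in the manner of [St, Theorem 3.2].

For the lower bounds we allow player I a more generous device.

**Definition 2.2.** An **automaton** for player I has a finite set of states, one of them initial. Each state has a proposed move. The next state is an arbitrary function of the current state and $(m_i,m'_i)$. ■

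An initialized binary LBA with $k$ squares is thus an automaton with at most $2^{k+O(\log k)}$ states.

Let $W(\ell,j)=\binom{\ell}{j}(a-1)^j$. This is the number of words in $M_I^\ell$ which differ from a given word in exactly $j$ places. We use the standard estimates

$$\frac{2^{\ell H(j/\ell)}}{\ell+1}\le W(\ell,j)\le 2^{\ell H(j/\ell)},\tag{1}$$

of which the first requires $j/\ell\le1-1/a$.

Both lower bounds divide the game into rounds, and both choose the opponent's initial position only in retrospect. The next lemma justifies this.

**Lemma 2.3.** Fix an automaton for player I and a finite set $Z$ of positions of player II. Suppose certain nonempty finite sequences of plays are designated **bad rounds**. Each leads from a pair $(p,z)$ to a pair $(p',z')$, where $p,p'$ are states and $z,z'\in Z$.

Let $\mathcal V$ be a nonempty family of nonempty subsets of $Z$. Suppose that for each state $p$ and each $V\in\mathcal V$, there are a state $p'$ and a set $V'\in\mathcal V$ such that every $(p',z')$ with $z'\in V'$ is reached by a bad round from some $(p,z)$ with $z\in V$.

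Then for each state $p$ there are a $z\in Z$ and an ultimately periodic infinite sequence of bad rounds starting at $(p,z)$.

**Proof.** Start with $p$ and any member of $\mathcal V$. Apply the hypothesis $n$ times, where $n$ is the number of pairs of a state and a member of $Z$. Take a member of the last set and trace it backward. This gives $n$ consecutive bad rounds starting at some $(p,z)$. Two of the $n+1$ pairs at their boundaries are equal, and the rounds between these can be repeated forever. ■

## 3 Procedure for Player I

We first shorten the record kept by Stearns's procedure. Its voting rule, which is the halving method of [BF], is retained. In place of the moves, we store a compressed list of the misses and one position from which the moves can be recovered.

Let $\mathcal A_{II}$, $b$, $\delta$ and $\epsilon$ be given. Choose $D=b+O(\log b)$ so that $\mathcal A_{II}$ has at most $2^D$ positions with at most $b$ squares. Put

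$$\lambda=\lceil\sqrt b\,\rceil,\qquad \beta=\frac{\log(\lambda+1)+2}{\lambda},\qquad R=\left\lceil \frac{D\,(H(\delta+\epsilon)+\beta)}{\epsilon}\right\rceil .$$

The plays are divided into segments of varying length. Call a position **consistent** if, when started at the beginning of the current segment and given the actual moves of player I, it produces the observed moves of player II and arrives at a next move. The **offset** of play $i$ is $m_i-r(m'_i)\bmod a$. It is nonzero exactly at a miss.

The procedure stores the offsets of the current segment and one consistent position, called the **witness**. These determine the segment. The witness gives the first move of player II, and the first offset then gives the first move of player I. From that move we obtain the successor of the witness, and so on. Hence any position can be tested for consistency by running it beside the witness.

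To select a proposal, the procedure lets each consistent position vote for the best response to its next move. A move with the most votes is proposed. After the play, the procedure searches for a position which was consistent before and also fits the new play. It makes this the witness and appends the new offset. (If none exists, the opponent is not as described, and a new segment is begun.)

Offsets are grouped in blocks of $\lambda$. A completed block with $j$ nonzero entries is stored as the number $j$ followed by the lexicographic rank of the block among all such blocks. By (1), this takes at most $\lambda(H(j/\lambda)+\beta)$ bits. The segment ends when its completed blocks occupy at least $R$ bits. The record is then erased.

**Lemma 3.1.** In every $\delta$-result against an initialization of $\mathcal A_{II}$ with at most $b$ squares, the upper limiting frequency of errors is at most $\epsilon$.

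**Proof.** The true position at the start of a segment stays consistent throughout it. After an error, all surviving positions have voted for one move, which received no more votes than the different move proposed. So the number of consistent positions is at least halved. Each segment therefore contains at most $D$ errors.

Let $n$ be a multiple of $\lambda$. Suppose the first $n$ plays contain $\delta_n n$ trembles and $\mu_n n$ errors. At most $(\delta_n+\mu_n)n$ offsets are nonzero. By concavity and monotonicity, the codes of all the blocks have total length at most $n(H(\delta_n+\mu_n)+\beta)$. Each completed segment accounts for at least $R$ of these bits. Hence

$$\mu_n\le \frac Dn+\frac DR\bigl(H(\delta_n+\mu_n)+\beta\bigr).$$

Put $\mu=\limsup\mu_n$ and $\phi(x)=H(\delta+x)+\beta$. We obtain $\mu\le\epsilon\,\phi(\mu)/\phi(\epsilon)$. Since $\phi$ is concave and $\phi(0)>0$, the ratio $\phi(x)/x$ is strictly decreasing for $x>0$. Thus $\mu\le\epsilon$. ■

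The procedure uses memory in four ways:

A. The description of $\mathcal A_{II}$ takes a number of bits independent of $b$.

B. The offsets take $R+O(\lambda)$ bits, including the space to code and decode a block by enumeration.

C. The witness, the tested position, their two simulations, a step counter and the vote counts take $O(D)$ bits.

D. The parameters and pointers take $O(\log R+\log b)$ bits.

The constants in B, C and D depend only on the game.

## 4 Wide Sets

The opponent must turn information which player I has forgotten into moves which he cannot predict. It must do so however he chooses what to forget, and without room to store the forgotten information itself. This section provides the algebra.

Fix integers $s\ge6$ and $\ell\ge2$, and a prime $q\ge a$ such that

$$q>(s\ell)^{3s}.\tag{2}$$

Let $F$ be the field of $q$ elements and $\gamma$ a generator of its multiplicative group. Put $d=\lfloor q/\ell\rfloor$ and $\alpha=(s\ell)^{-s}$. Then $1\le d<q$, $\;d(\ell-1)<q$, and $\alpha^3q>1$.

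**Definition 4.1.** For $1\le n\le s$, a subset of $F^n$ is **wide** if no nonzero polynomial of total degree at most $d$ vanishes on it. ■

The whole of $F^n$ is wide because $d<q$.

**Lemma 4.2.** A wide subset of $F^n$ has at least $\alpha q^n$ points.

**Proof.** Vanishing at a point is one homogeneous linear condition on the $\binom{d+n}{n}$ coefficients of a polynomial. So the number of points is at least

$$\binom{d+n}{n}\ge\frac{(d+1)^n}{n!}\ge\left(\frac q{s\ell}\right)^n\ge\alpha q^n.\qquad ■$$

For $P\in F[X]$ and $x\in F$, define

$$E_n(P,x)=\bigl(P(x),P(\gamma x),\dots,P(\gamma^{n-1}x)\bigr).$$

This is the folding of Reed–Solomon codes used by Guruswami and Rudra [GR]. The following argument is theirs, in the form used for expansion by Guruswami, Umans and Vadhan [GUV].

**Lemma 4.3.** Let $1\le n\le s$, and let $S$ be a set of at least $q^n$ polynomials of degree less than $\ell$. Then $\{E_n(P,x):P\in S,\ x\in F\}$ is wide.

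**Proof.** Suppose a nonzero $Q$ of degree at most $d$ vanishes on this set. For $P\in S$, the polynomial $Q(P(X),\dots,P(\gamma^{n-1}X))$ has $q$ roots and degree at most $d(\ell-1)<q$. It is therefore zero.

The polynomial $X^{q-1}-\gamma$ is irreducible, since a root $\xi$ has the $q-1$ distinct conjugates $\xi^{q^i}=\gamma^i\xi$. As $\ell\le q-1$, the values $P(\xi)$ for $P\in S$ are distinct. Also $P(\gamma^i\xi)=P(\xi)^{q^i}$. So each $P(\xi)$ is a root of

$$Q^*(Y)=Q(Y,Y^q,\dots,Y^{q^{n-1}}).$$

Because $d<q$, distinct monomials of $Q$ give distinct powers of $Y$. Thus $Q^*$ is nonzero and has degree less than $q^n$. It cannot have $|S|$ roots. ■

A wide set may still omit most points. This matters, because the opponent will aim at the one sequence of moves on which player I is wrong every time. Two projections remove the difficulty. For $v\in F^n$, define $\Pi_v:F^{n+1}\to F^n$ by

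$$\Pi_v(u,t)=u-tv\qquad(u\in F^n,\ t\in F).$$

**Lemma 4.4.** Let $1\le n<s$, let $U\subseteq F^n$ be wide, and let $T\subseteq F^{n+1}$.

1) If $|T|\ge\alpha q^{n+1}$, then for some $v\in U$ the set $\Pi_v(T)$ omits fewer than $\alpha q^n$ points of $F^n$.

2) If $T$ omits fewer than $\alpha q^{n+1}$ points of $F^{n+1}$, then $\Pi_v(T)=F^n$ for some $v\in U$.

**Proof.** A point $y$ is omitted from $\Pi_v(T)$ exactly when the line $\{(y+tv,t):t\in F\}$ avoids $T$.

For 1), choose $y$ and $v$ independently and uniformly from $F^n$. The points $y+tv$, for $t\in F$, are uniform and pairwise independent. The number of points of $T$ on the line therefore has mean $\mu=|T|/q^n\ge\alpha q$ and variance at most $\mu$. By Chebyshev's inequality, it is zero with probability at most $1/(\alpha q)$.

By Lemma 4.2, the event $v\in U$ has probability at least $\alpha$. Conditional on this event, the line avoids $T$ with probability at most $1/(\alpha^2q)<\alpha$. Some $v\in U$ is therefore as required.

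For 2), we use Dvir's argument for Kakeya sets [Dv]. Suppose that for every $v\in U$, the complement of $T$ contains a line of the above form. The complement is too small to be wide, so some nonzero $Q$ of degree $e\le d$ vanishes on it. Since $e<q$, the restriction of $Q$ to each of these lines is the zero polynomial in $t$. Its coefficient of $t^e$ is $Q_e(v,1)$, where $Q_e$ is the homogeneous part of $Q$ of degree $e$. Thus $Q_e(\cdot,1)$ is a nonzero polynomial of degree at most $d$ which vanishes on $U$. This contradicts the wideness of $U$. ■

## 5 Procedure for Player II

The opponent has parameters $s,q,\gamma$ and three lengths $\ell_1\ge\ell_2\ge2$ and $0\le g<q$. We assume the conditions of Section 4 with $\ell=\ell_1$. Define $w$ by $2^w<q<2^{w+1}$, and put $N=(s-5)w$.

A word $c_0c_1\dots c_{n-1}$ of actual moves of player I is identified with the polynomial $\sum_j c_jX^j$ over $F$. Distinct words of the same length give distinct polynomials.

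Between rounds, the position of the opponent is determined by a **key** $z=(z_1,z_2,z_3)\in F^3$. The opponent plays $h_0$ at all times except in step 4. A round has five steps:

1. Read a word $P_1$ of length $\ell_1$, and set $u=E_s(P_1,z_1)$.
2. Read a word $P_2$ of length $\ell_2$, and replace $u$ by $\Pi_v(u)$, where $v=E_{s-1}(P_2,z_2)$.
3. Read a word $P_3$ of length $\ell_2$, and replace $u$ by $\Pi_{v'}(u)$, where $v'=E_{s-2}(P_3,z_3)$.
4. Now $u\in F^{s-2}$. Play the $w$ low-order bits of each of $u_1,\dots,u_{s-5}$, using $h_0$ for 0 and $h_1$ for 1. The remaining three coordinates become the new key.
5. Wait for $g$ plays.

Inputs are ignored in steps 4 and 5. A round lasts $L=\ell_1+2\ell_2+N+g$ plays.

Before the first round there is a prologue, which will let us handle a player I who chooses his machine at random. The opponent is initialized with a point $y\in F^5$. It reads seven field elements, each given by $w+1$ moves interpreted as a base-$a$ numeral modulo $q$. These form vectors $v\in F^4$ and $v'\in F^3$. The first key is $\Pi_{v'}\Pi_v(y)$.

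**Lemma 5.1.** One binary LBA $\mathcal A^*$ carries out this procedure for all values of the parameters. It uses at most $(s+C_0)(w+1)$ squares, where $C_0\ge1$ depends only on the game.

**Proof.** Neither the words nor the vectors $v,v'$ of steps 2 and 3 need to be stored. In step 1, start from $u=0$. On receiving $c_j$, add $c_j(\gamma^{i-1}z_1)^j$ to $u_i$ for each $i\le s$. In step 2, on receiving $c_j$, subtract $u_sc_j(\gamma^{i-1}z_2)^j$ from $u_i$ for each $i<s$. Step 3 is the same, with $u_{s-1}$, $z_3$ and $i<s-1$.

Thus $u$ takes $s$ registers of $w+1$ bits. The key, the prologue, the parameters, the counters and the modular arithmetic take a bounded number of further registers. The pointers take $O(\log(sw))=O(w)$ bits. ■

**Lemma 5.2.** Let player I use an automaton with $K$ states. Suppose $\tau_1$ and $\tau_2$ satisfy

$$W(\ell_1,\tau_1)\ge Kq^s,\qquad W(\ell_2,\tau_2)\ge q^s.\tag{3}$$

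Put $\tau=\tau_1+2\tau_2+g$. Call a round **bad** if it has at most $\tau$ trembles and at least $\tau+N$ misses.

Then for each state $p$ there is a state $p'$ such that, for every key $z'$, some bad round leads from some $(p,z)$ to $(p',z')$.

**Proof.** During steps 1 to 3 the opponent plays $h_0$ whatever its key. The proposals and states of player I therefore depend only on $p$ and his own actual moves.

Consider $n$ such plays, starting from a given state. Call a word of actual moves **$j$-usable** if it has at most $j$ trembles and at least $j$ misses. Each proposal is determined by the earlier actual moves. So the map from a word to its sequence of differences $m_i-\hat m_i\bmod a$ is a bijection of $M_I^n$. Exactly $\sum_{i\le j}W(n,i)$ words therefore have at most $j$ trembles. Exactly $\sum_{i<j}W(n,i)$ words have fewer than $j$ misses. Hence at least $W(n,j)$ words are $j$-usable.

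*Step 1.* By (3), some set $S$ of at least $q^s$ words of length $\ell_1$, all $\tau_1$-usable from $p$, leads to a single state $p_1$. Let

$$T=\{E_s(P,x):P\in S,\ x\in F\}.$$

Lemmas 4.3 and 4.2 give $|T|\ge\alpha q^s$. We leave $P_1$ and $z_1$ unchosen for now.

*Step 2.* At least $q^s$ words of length $\ell_2$ are $\tau_2$-usable from $p_1$. Their values $E_{s-1}(P,x)$, for $x\in F$, form a wide set. By part 1 of Lemma 4.4, we can fix one such word $P_2$ and an element $z_2$ so that, with $v=E_{s-1}(P_2,z_2)$, the set $\Pi_v(T)$ omits fewer than $\alpha q^{s-1}$ points. Let $p_2$ be the state reached from $p_1$ on $P_2$.

*Step 3.* In the same way, part 2 of Lemma 4.4 gives a word $P_3$, which is $\tau_2$-usable from $p_2$, and an element $z_3$ such that

$$\Pi_{v'}\Pi_v(T)=F^{s-2},\qquad\text{where } v'=E_{s-2}(P_3,z_3).\tag{4}$$

Let $p_3$ be the state reached from $p_2$ on $P_3$.

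*Step 4.* Run the automaton from $p_3$ for $N$ plays without trembles. At each play, oppose it with one of $h_0,h_1$ for which its proposal is an error. All $N$ plays are misses. The opposing moves spell out numbers $x_1,\dots,x_{s-5}$ of $w$ bits each, which we regard as elements of $F$.

*Step 5.* Make a fixed actual move other than $r(h_0)$ at each of the $g$ plays. This gives $g$ misses and at most $g$ trembles. Let $p'$ be the final state.

Now let $z'\in F^3$ be given. By (4), there are $P_1\in S$ and $z_1\in F$ such that

$$\Pi_{v'}\Pi_v\bigl(E_s(P_1,z_1)\bigr)=(x_1,\dots,x_{s-5},z').$$

Start the opponent with key $(z_1,z_2,z_3)$ and use the words $P_1,P_2,P_3$. Player I passes through $p_1,p_2,p_3$. The opponent then makes exactly the moves chosen in step 4, and the round ends at $(p',z')$. Adding the counts for the five steps shows that the round is bad. ■

**Lemma 5.3.** Under the hypotheses of Lemma 5.2, let $Y$ be the set of $y\in F^5$ for which no prologue can be followed by an ultimately periodic infinite sequence of bad rounds. Then $|Y|<\alpha q^5$.

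**Proof.** Suppose otherwise. Apply the two parts of Lemma 4.4 in turn, with $U=F^4$ and then $U=F^3$. We get $v$ and $v'$ such that $\Pi_{v'}\Pi_v(Y)=F^3$. Let the actual moves of the prologue spell out these vectors. Player I arrives at a state $p$ which does not depend on $y$.

By Lemma 5.2, Lemma 2.3 applies with $\mathcal V=\{F^3\}$. So an ultimately periodic infinite sequence of bad rounds starts at $(p,z)$ for some key $z$. This key is the image of some $y\in Y$, contrary to the definition of $Y$. ■

## 6 Main Result

**Theorem 6.1.** For each game there are a constant $C$ and a binary LBA $\mathcal A_I$ with the following property. Let $\mathcal A_{II}$ be a binary LBA, let $0<\delta\le1/2$, and let $\eta>0$. For all sufficiently large $b$ and all $0<\epsilon\le1$, some initialization of $\mathcal A_I$ with at most

$$\left(\frac{H(\delta+\epsilon)+\eta}{\epsilon}+C\right)b$$

squares $(\delta,\epsilon)$-defeats every initialization of $\mathcal A_{II}$ with at most $b$ squares.

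**Proof.** Let $\mathcal A_I$ perform the procedure of Section 3. Every miss is a tremble or an error, so Lemma 3.1 gives the defeat.

As $b\to\infty$, we have $D/b\to1$ and $\beta\to0$. Also $\log R\le\log b+1/\epsilon+O(1)$. Hence $R+O(\log R)\le(H(\delta+\epsilon)+\eta)b/\epsilon$ for large $b$, uniformly in $\epsilon$. For large $b$, the remaining uses of memory take at most $Cb$ squares. ■

**Theorem 6.2.** Let a game with nonconstant $r$ be given, let $0<\delta\le1/2$, and let $\eta>0$. There is a $\kappa>0$ such that the following holds for all sufficiently large $b$ and all $\epsilon$ with $2^{-\kappa b}\le\epsilon\le1$. Put

$$k=\left(\frac{H(\delta)-\eta}{\epsilon}-3-2\log a\right)b .$$

There is a nonempty set of initializations of $\mathcal A^*$, each with at most $b$ squares, such that every automaton with at most $2^k$ states $(\delta,\epsilon)$-defeats less than a fraction $1/b$ of them.

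**Proof.** Write $H=H(\delta)$. We may assume $k\ge0$, since otherwise there is no such automaton. Choose $s\ge6$ so that

$$\frac{s-5}{s+C_0}>1-\frac\eta H,$$

and put $\kappa=1/(4s(s+C_0))$. Let $w+1=\lfloor b/(s+C_0)\rfloor$, and choose a prime $q$ between $2^w$ and $2^{w+1}$. With $N=(s-5)w$, we have for large $b$

$$N-4\ge(1-\eta/H)\,b.\tag{5}$$

Set

$$\ell_1=\left\lceil\frac{k+b}{H}\right\rceil,\qquad \ell_2=\left\lceil\frac bH\right\rceil,\qquad \tau_i=\lfloor\delta\ell_i\rfloor,\qquad g=\left\lfloor\frac{\delta N}{1-\delta}\right\rfloor .$$

Since $g\le N$, $\;2N+3\le2b$ and $H\le\log a$, the length of a round satisfies

$$L\le\frac{k+3b}{H}+2b\le\frac{(1-\eta/H)\,b}{\epsilon}.\tag{6}$$

We check the conditions on the parameters. By (6), $\ell_1\le b2^{\kappa b}$. Thus

$$3s\log(s\ell_1)\le\frac{3b}{4(s+C_0)}+3s\log(sb)<w$$

for large $b$, which gives (2). For large $b$ we also have $q\ge a$, $\ell_2\ge2$, $g<q$ and $\alpha\le1/b$. By Lemma 5.1, the $q^5$ initializations given by $y\in F^5$ use at most $b$ squares. These form the required set.

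Next we check (3). Concavity and $H(0)=0$ give

$$\ell_iH(\tau_i/\ell_i)\ge\tau_iH/\delta\ge\ell_iH-H/\delta.$$

By (1), for large $b$,

$$\log W(\ell_i,\tau_i)\ge\ell_iH-H/\delta-\log(\ell_i+1)\ge\ell_iH-(w+1).$$

Also $\log q^s\le s(w+1)\le b-(w+1)$. Since $\ell_1H\ge k+b$ and $\ell_2H\ge b$, condition (3) holds for every $K\le2^k$.

Finally, the choice of $g$ gives $g\le\delta(N+g)<g+1$. Therefore

$$\delta L-4<\tau\le\delta L .$$

A bad round has at most $\delta L$ trembles. By (5) and (6), its number of misses is at least

$$\tau+N>\delta L+N-4\ge(\delta+\epsilon)L.$$

A prologue followed by infinitely many bad rounds is thus a $\delta$-result in which the frequency of misses is at least $(\tau+N)/L>\delta+\epsilon$. By Lemma 5.3, such a result exists for all but a fraction less than $\alpha\le1/b$ of the initializations. ■

The set of initializations does not depend on the automaton. So if player II draws from it uniformly, a player I who independently draws an automaton with at most $2^k$ states $(\delta,\epsilon)$-defeats him with probability less than $1/b$. The harmful trembles may depend on both draws. They follow an ultimately periodic schedule, which a finite-state device could supply.

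We now express the two theorems in the form used in [St].

**Definition 6.3.** Let $A(\delta,\epsilon)$ be the infimum of the numbers $A$ for which some binary LBA for player I has the following property. For each binary $\mathcal A_{II}$ there is a $B$ such that, for each $b$, some initialization with at most $Ab+B$ squares $(\delta,\epsilon)$-defeats all initializations of $\mathcal A_{II}$ with at most $b$ squares. ■

**Corollary 6.4.** For a game with nonconstant $r$, and for $0<\delta\le1/2$ and $0<\epsilon\le1$,

$$\frac{H(\delta)}{\epsilon}-3-2\log a\le A(\delta,\epsilon)\le\frac{H(\delta+\epsilon)}{\epsilon}+C\le\frac{H(\delta)}{\epsilon}+\frac{H(\delta)}{\delta}+C .$$

**Proof.** An LBA with $Ab+B$ squares has $2^{Ab+O(\log b)}$ positions. The first inequality follows from Theorem 6.2 on letting $b\to\infty$ and then $\eta\to0$. The second follows from Theorem 6.1, with the finitely many small values of $b$ absorbed in $B$. The third holds because $H(x)/x$ is nonincreasing. ■

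In particular, $A(\epsilon,\epsilon)=\Theta(\log(1/\epsilon))$ as $\epsilon\to0$. The constant is unbounded even when trembles are no more frequent than the tolerated loss.

**Corollary 6.5.** Consider matching pennies with fixed $0<\delta\le1/2$. Let $b\to\infty$ and $k/b\to\infty$, with $\log k=o(b)$. The best lower limiting average payoff which $\mathcal A_I$ can guarantee with at most $k$ squares, over all $\delta$-results against $\mathcal A^*$ with at most $b$ squares, is

$$1-2\delta-(2+o(1))\,H(\delta)\,b/k .$$

Neither player can change the coefficient of $b/k$ in his favor by using another fixed binary LBA.

**Proof.** The payoff is 1 minus twice the upper limiting frequency of misses. Take $\epsilon=\theta H(\delta)b/k$ for a constant $\theta>0$. Then $\epsilon\to0$ and $\log(1/\epsilon)=o(b)$.

If $\theta>1$ and $\eta$ is small, the size in Theorem 6.1 is eventually below $k$, whichever LBA player II uses. If $\theta<1$ and $\eta$ is small, the bound in Theorem 6.2 eventually exceeds $k+O(\log k)$. That theorem then applies whichever LBA player I uses. ■

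## 7 The Stronger Concept of Defeat

Say that player I **strongly defeats** a strategy if every $\delta$-result has only finitely many errors. Theorem 6.2 already shows that this takes $2^{\Omega(b)}$ bits. A simpler opponent gives the right exponent. It lets the input permute a hidden value, an idea also found in the determinization lower bound of Kuperberg and Skrzypczak [KuS].

**Theorem 7.1.** Fix a game with nonconstant $r$, and fix $0<\delta\le1/2$.

1) For each binary $\mathcal A_{II}$, a binary LBA with $2^{b+O(\log b)}$ squares can strongly defeat all initializations with at most $b$ squares.

2) There is a binary $\mathcal A_{II}$ for which any automaton that does this has $K$ states with $\log K\ge2^{b-O(\log b)}$.

**Proof.** For 1), keep a table of the possible current positions of the opponent, update it after each play, and let its members vote. The number of members never increases, and each error at least halves it. There are at most $D$ errors, and $O(2^D)$ squares suffice.

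For 2), let $\lambda=\lceil1/\delta\rceil\ge2$. The opponent holds a number $z\in Z=\{0,\dots,M-1\}$, where $M=2^n\ge4$. It divides time into periods of $2\lambda$ plays. In each period it notes whether the actual moves at plays $1$ and $\lambda+1$ are zero. These two bits select one of four commands:

- add 1 to $z$ modulo $M$;
- apply to $z$ the transposition of 0 and 1;
- show the parity of $z$, by playing $h_0$ or $h_1$ at the last play of the period;
- do nothing.

At all other times the opponent plays $h_0$. It fits in $b$ squares with $n=b-O(\log b)$.

Any sequence of commands can be imposed by trembles of frequency at most $\delta$. We impose them with the moves 0 and 1 and make no other trembles. The first two commands generate all permutations of $Z$. While only these commands are used, the states of player I do not depend on $z$.

Suppose $K\le2^{M/4}$. Call a finite sequence of imposed commands a bad round if an error occurs in it. Let $\mathcal V$ consist of the subsets of $Z$ of size $M/4$. We verify the hypothesis of Lemma 2.3 for a given $p$ and $V$.

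For each $U\in\mathcal V$, choose a sequence of permutation commands which carries $V$ onto $U$. At least

$$\binom{M}{M/4}\Big/K\;\ge\;\binom{M/2}{M/4}$$

of these sequences lead from $p$ to one common state. The inequality holds because $(M-i)/(M/2-i)\ge2$ for $0\le i<M/4$. The union of the corresponding sets $U$ must have at least $M/2$ members.

Follow each of these sequences by one fixed sequence which carries $M/2$ members of the union onto $\{0,\dots,M/2-1\}$. Then impose the command to show the parity. The proposal at the last play is the same in all cases, and it is an error for at least one parity. Let $V'$ be the $M/4$ numbers below $M/2$ with that parity, and let $p'$ be the resulting state. Every $(p',z')$ with $z'\in V'$ is reached by a bad round from some $(p,z)$ with $z\in V$.

Lemma 2.3 now gives a $\delta$-result with infinitely many errors. Strong defeat therefore requires $\log K>M/4=2^{b-O(\log b)}$. ■

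## 8 Conclusions

The long record kept by Stearns's procedure is necessary for a deterministic player who must withstand worst-case trembles. For fixed $0<\delta\le1/2$ and small $\epsilon$, it can be compressed to about $H(\delta)$ bits per play, and no other use of memory improves on this. Once player I has forgotten about $b$ bits concerning his own moves, a $b$-bit opponent can make him miss about $b$ times in a row.

The determinism of player I during play is essential. Given a fresh coin, he could guess the opponent's position after each error and simulate that guess on the actual moves. Each guess is correct with probability at least $2^{-D}$, and a correct guess stays correct. So $O(b)$ bits give finitely many errors with probability one, whatever the trembles. By Theorem 7.1, doing without the coin costs exponentially many bits. By Theorem 6.2, choosing a small machine at random before play is no substitute.

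The bounds in Corollary 6.4 differ by a term of order $\log(1/\delta)$. When $\delta=\epsilon$, they place $A$ between $\log(1/\epsilon)$ and $2\log(1/\epsilon)$, up to additive constants. We do not know the coefficient in that case.
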